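# Error Estimate and Convergence Analysis for Shapley Values Computed from Co-States

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural dynamic data valuation (NDDV) treats data points as interacting controlled particles and reads their values from the co-states of one training run. We determine when such a run recovers the Shapley value of the game defined by the optimal training cost. The published score does not recover it, and we make two changes. Each point is charged for its effect on the mean field, and the run is carried out separately on the cycles of a random permutation. For optimal runs on any dataset of size $N$, the mean absolute difference between the expected scores and the Shapley values then equals a difference of two training losses, up to $O(\log N/N)$. The error tends to zero for independent data from any distribution. For the NDDV drift, with shared controls or independent noise, its worst-case order is exactly $N^{-1/2}$, uniformly in the time step and the noise level. None of these results requires convexity or a unique optimizer.

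**Keywords:** Data valuation, Shapley value, Mean field control, Error estimation, Convergence analysis.

## 1. Introduction

The reference method for sharing the outcome of training among $N$ data points is the Shapley value [1, 2]. For a game $v$ on $[N]=\{1,\dots,N\}$ with $v(\emptyset)=0$, it is
$$
\phi_i=\sum_{S\ni i}\frac{(|S|-1)!\,(N-|S|)!}{N!}\,\bigl[v(S)-v(S\setminus i)\bigr].
$$
Permutation sampling needs $N$ training runs to obtain one marginal contribution for every point.

NDDV [3] replaces these runs by one forward–backward pass through a stochastic control problem. Liang, Gao and Zhang [4] study the stability of its loss and the decay of its gradients, but give no error bound for the values. The revised version of [3] gives conditions under which two points are ranked as the Shapley value ranks them. Among other approaches, In-Run Data Shapley [5] uses a game attached to one trajectory. Expansions of the retraining value have been developed for smooth utilities [6] and for regularized convex training [7]; see also [8].

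Our aim is an error estimate for the values themselves. The difficulty is that the optimal cost of a nonconvex control problem is not differentiable in the data. Removing one point can move the optimizer a long way, and the co-states of a run on the full dataset do not see this.

Several ingredients come from earlier work. Convergence of Shapley values to prices is a classical subject in the theory of large markets [9–12], and the idea of combining a one-sided price inequality with efficiency belongs to that theory. Casajus [13] expressed the Hart–Mas-Colell potential [14] through the random partition that we use. The mean-field adjoint is standard [15], as is randomization in nonconvex aggregate problems [16, 17]. Daudin, Delarue and Jackson [18] proved an $N^{-1/2}$ rate for the value function of nonconvex mean field control with very smooth data and nondegenerate noise. Our corresponding estimate covers only interaction through the mean, but it allows point-dependent Lipschitz costs and vanishing noise.

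The contributions are the following.

- **An error formula for every dataset.** The error of the co-state value equals a difference of training losses, up to a sharp remainder (Theorem 1). The drift may be nonlinear and the class of controls is arbitrary.
- **Stability under inexact training.** Optimizing the mean loss to accuracy $o(N^{-1/2})$ suffices, and this threshold is sharp.
- **Convergence without a complexity assumption.** The error vanishes for independent data from any law (Theorem 2).
- **A sharp rate.** For the NDDV drift, with shared controls or independent noise, the worst-case error has order $N^{-1/2}$ (Theorem 3). Hence $O(\varepsilon^{-2})$ runs give all values with mean error $\varepsilon+O(N^{-1/2})$, whatever the size of the dataset.

## 2. Problem Formulation and Preliminaries

We first write the model of [3, 4] for an arbitrary coalition, and then define the score.

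### 2.1. Controlled Dynamics

There are $T$ steps of length $\Delta t=1/T$. For a nonempty $S\subseteq[N]$, the states $X_{i,t}\in\mathbb R^d$, $i\in S$, start at $x_i$ and satisfy
$$
X_{i,t+1}=X_{i,t}+b_i(X_{i,t},\mu_t,\psi_{i,t})\Delta t+\sigma\Delta W_{i,t}+\sigma_0\Delta W_{0,t},\qquad \mu_t=\frac1{|S|}\sum_{j\in S}X_{j,t}. \tag{1}
$$
The increments are independent $N(0,\Delta t\,I)$ vectors, and $W_{i,t}=\sum_{s<t}\Delta W_{i,s}$. This includes the independent noise of [3] and the common noise written in [4]. Let $\mathcal F_t$ be generated by all increments before time $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

A control $\psi$ consists of $\mathcal F_t$-measurable variables $\psi_{i,t}\in\Psi$ for all $i\in[N]$ and $t<T$, and a deterministic parameter $w\in\mathcal W$ of the terminal network. The admissible class $\mathcal A$ is any nonempty set of controls. For example, it may require the controls to be shared or deterministic.

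### 2.2. Cost Functional

We hold the weighting function fixed and write $G_i=\mathcal V(\Phi_i;\theta)\Phi_i$ for the weighted terminal cost. Set
$$
c_i=\Delta t\sum_{t<T}R_i(X_{i,t},\mu_t,\psi_{i,t})+G_i(X_{i,T},\mu_T,w),
$$
$$
J_S(\psi)=\mathbb E\sum_{i\in S}c_i,\qquad v(S)=\inf_{\psi\in\mathcal A}J_S(\psi),
$$
with $J_\emptyset=0$. The NDDV objective on $S$ is $J_S/|S|$. We write $\phi$ for the Shapley value of the cost game $v$; the utility $-v$ has value $-\phi$. Let $V_k$ be the average of $v(S)/k$ over coalitions of size $k$.

### 2.3. Hamiltonian and Adjoint Variables

Let $\mathcal H_i=b_i\cdot y-R_i$, evaluated at $(X_{i,t},\mu_t,\psi_{i,t})$ and $y=Y_{i,t+1}$. Along each noise path, define backward in time
$$
g_{i,T}=\nabla_\mu G_i,\qquad g_{i,t}=-\nabla_\mu\mathcal H_i\quad(t<T),\qquad \lambda_t=\frac1{|S|}\sum_{j\in S}g_{j,t},
$$
$$
Y_{i,T}=-\nabla_xG_i-\lambda_T,\qquad Y_{i,t}=Y_{i,t+1}+(\nabla_x\mathcal H_i-\lambda_t)\Delta t. \tag{2}
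$$
This is backpropagation through (1) without freezing the mean. The vector $\lambda_t$ is the price of moving the mean at time $t$.

### 2.4. Dynamic Valuation Definition

Put $\omega_t=\Delta t$ for $t<T$ and $\omega_T=1$. The score of $i\in S$ is
$$
s_i(S,\psi)=\mathbb E\Bigl[c_i+\sum_{t=0}^T\omega_t\,\lambda_t\cdot(X_{i,t}-\mu_t)\Bigr]. \tag{3}
$$
Deviations from the mean sum to zero, so
$$
\sum_{i\in S}s_i(S,\psi)=J_S(\psi). \tag{4}
$$

A *solver* assigns a control $\psi^S\in\mathcal A$ to each coalition. Write $s_i(S)=s_i(S,\psi^S)$ and $\rho(S)=J_S(\psi^S)-v(S)$. The solver is *exact* if $\rho=0$.

A *cycle run* draws a uniform permutation of $[N]$ and applies the solver to each of its cycles $\Gamma$. Every point is trained exactly once, so a forward–backward sweep has the same size as in NDDV. If $\Gamma_i$ is the cycle containing $i$, the dynamic value is
$$
\hat\phi_i=\mathbb E\,s_i(\Gamma_i).
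$$
The expected training loss, the optimization error and the valuation error are
$$
\mathcal L_{\rm cyc}=\frac1N\mathbb E\sum_\Gamma J_\Gamma(\psi^\Gamma),\qquad
\delta=\frac1N\mathbb E\sum_\Gamma\rho(\Gamma),\qquad
\mathrm{Err}_N=\frac1N\sum_{i=1}^N|\phi_i-\hat\phi_i|.
$$

### 2.5. Regularity Assumptions

**Assumption 1.** For some $K\ge1$, we have $|x_i|\le K$ and $0\le\sigma,\sigma_0\le K$. The functions $b_i,R_i,G_i$ are measurable, and differentiable in $(x,\mu)$. Their values at $(x,\mu)=(0,0)$, their gradients in $(x,\mu)$, and the Lipschitz constants of those gradients in $(x,\mu)$ are bounded by $K$, uniformly in $i,\psi,w$.

**Assumption 2.** The drift is $b_i=a(\mu-x)+\psi$, with $0\le a\le K$ and $a\Delta t\le1$. The sets $\Psi\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^{d_w}$ are compact subsets of the balls of radius $K$. The costs are $K$-Lipschitz in $\psi$ and $w$.

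Assumption 1 holds throughout. Assumption 2 is used only in Lemma 4 and Theorem 3. The letter $C$ denotes constants that depend only on $K$ and the dimensions.

## 3. Error Estimate

This section compares $\hat\phi$ with $\phi$ on a fixed dataset.

### 3.1. Auxiliary Lemma: Random Cycles

Let $S_p$ contain each point independently with probability $p$.

**Lemma 1.** *The cycle $\Gamma_i$ has the law of $S_p\cup\{i\}$ with $p$ uniform on $[0,1]$. If $F$ is a set function with $F(\emptyset)=0$ and average $F_k$ on coalitions of size $k$, then*
$$
\mathbb E\sum_\Gamma F(\Gamma)=\sum_{k=1}^N\frac{F_k}{k}=\int_0^1\mathbb EF(S_p)\,\frac{dp}{p}.
$$

*Proof.* A given set of size $k$ is a cycle with probability
$$
\frac{(k-1)!\,(N-k)!}{N!}=\frac1{k\binom Nk}=\int_0^1p^{k-1}(1-p)^{N-k}\,dp.
$$
Both claims follow. ∎

In particular,
$$
\mathcal L_{\rm cyc}=\frac1N\sum_{k=1}^NV_k+\delta. \tag{5}
$$

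### 3.2. Bound on the State and Adjoint Variables

**Lemma 2.** *For every coalition and control,*
$$
\mathbb E\max_t|X_{i,t}|^2\le C,\qquad |Y_{i,t}|+|g_{i,t}|+|\lambda_t|\le C.
$$
*The random variable inside the expectation in (3) has second moment at most $C$.*

*Proof.* Let $n_i=\max_t|\sigma W_{i,t}+\sigma_0W_{0,t}|$, so that $\mathbb En_i^2\le C$. By (1),
$$
|X_{i,t}|\le C+n_i+C\Delta t\sum_{s<t}(|X_{i,s}|+|\mu_s|).
$$
Apply the discrete Grönwall inequality first to the average over $i$, and then to each $i$. This gives $\max_t|X_{i,t}|\le C(1+n_i+|S|^{-1}\sum_{j\in S}n_j)$.

By (2), $y_t=\max_i|Y_{i,t}|$ satisfies $y_T\le C$ and $y_t\le(1+C\Delta t)y_{t+1}+C\Delta t$. Thus $Y$, $g$ and $\lambda$ are bounded. The last claim follows because the costs grow at most linearly. ∎

### 3.3. Main Stability Estimate

At a fixed control, the scores give the effect of deleting data up to a quadratic remainder.

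**Lemma 3.** *For every control $\psi$, nonempty $S$ and $D\subseteq S$,*
$$
\Bigl|J_{S\setminus D}(\psi)-J_S(\psi)+\sum_{i\in D}s_i(S,\psi)\Bigr|\le C\,\frac{|D|^2}{|S|}. \tag{6}
$$
*In particular, $|v(S)-v(S\setminus i)|\le C$.*

*Proof.* Let $k=|S|$, $r=|D|$ and $S'=S\setminus D$. If $r>k/2$, the left side is at most $Ck$ by Lemma 2, which suffices. Assume $r\le k/2$.

Run $S'$ with the same control processes and the same noise, and mark its variables with a prime. Put
$$
\chi_{j,t}=X'_{j,t}-X_{j,t},\qquad \nu_t=\mu'_t-\mu_t,\qquad e_t=-\frac1{k-r}\sum_{i\in D}(X_{i,t}-\mu_t).
$$
Then $\nu_t=e_t+(k-r)^{-1}\sum_{j\in S'}\chi_{j,t}$. With $e_*=\max_t|e_t|$, Grönwall's inequality gives $|\chi_{j,t}|+|\nu_t|\le Ce_*$. Lemma 2 gives $\mathbb Ee_*^2\le Cr^2/k^2$.

Expanding the drift and using (2),
$$
Y_{j,t+1}\cdot\chi_{j,t+1}-Y_{j,t}\cdot\chi_{j,t}
=\Delta t\bigl[\nabla_xR_j\cdot\chi_{j,t}+\nabla_\mu R_j\cdot\nu_t-g_{j,t}\cdot\nu_t+\lambda_t\cdot\chi_{j,t}+O(e_*^2)\bigr].
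$$
Sum over $t$, use $\chi_{j,0}=0$ and the terminal condition, and expand the costs. The result is
$$
c'_j-c_j=\sum_{t=0}^T\omega_t\,(g_{j,t}\cdot\nu_t-\lambda_t\cdot\chi_{j,t})+O(e_*^2).
$$
Since $\sum_{j\in S'}g_{j,t}=(k-r)\lambda_t+O(r)$,
$$
\sum_{j\in S'}(c'_j-c_j)=-\sum_{i\in D}\sum_{t=0}^T\omega_t\,\lambda_t\cdot(X_{i,t}-\mu_t)+O(re_*+ke_*^2).
$$
Taking expectations proves (6). For $D=\{i\}$ it gives $\sup_\psi|J_S-J_{S\setminus i}|\le C$, and the last claim follows. ∎

### 3.4. Error of the Dynamic Value

**Theorem 1.** *For every dataset, admissible class and solver,*
$$
0\le \mathrm{Err}_N-(V_N-\mathcal L_{\rm cyc})\le C\Bigl(\frac{\log(eN)}N+\bigl(\delta\sqrt N\bigr)^{1/2}\Bigr). \tag{7}
$$

*Proof.* Let $f$ be the multilinear extension of $v$ to $[0,1]^N$. By Owen's formula [19] and Lemma 1,
$$
\phi_i=\int_0^1\partial_if(p\mathbf 1)\,dp,\qquad
\hat\phi_i=\int_0^1\hat s_i(p)\,dp,\qquad \hat s_i(p)=\mathbb E[s_i(S_p)\mid i\in S_p].
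$$
Fix $B\subseteq[N]$, $p\in(0,1)$ and $h\in(0,1/2]$, and put $F(u)=f(p\mathbf 1-u\mathbf 1_B)$. We bound $F(hp)$ from both sides.

For the upper bound, let $D$ contain each point of $S_p\cap B$ independently with probability $h$. If $S_p$ is nonempty, use its control on $S_p\setminus D$. Lemma 3 gives
$$
v(S_p\setminus D)\le v(S_p)+\rho(S_p)-\sum_{i\in D}s_i(S_p)+C\frac{|D|^2}{|S_p|}.
$$
As $\mathbb E[\,|D|^2\mid S_p]\le h|S_p|+h^2|S_p|^2$, we obtain
$$
F(hp)\le F(0)+\mathbb E\rho(S_p)-hp\sum_{i\in B}\hat s_i(p)+Ch\min(1,pN)+Ch^2pN. \tag{8}
$$

For the lower bound, let $0\le u\le p/2$ and $q=p-u$. Draw $S$ with inclusion probabilities $p\mathbf 1-u\mathbf 1_B$. Then
$$
F''(u)=\sum_{i\in B}\mathbb E\Bigl[\bigl(v(S\cup i)-v(S\setminus i)\bigr)\sum_{j\in B\setminus i}\frac{\mathbf 1_{j\in S}-q}{q(1-q)}\Bigr].
$$
The marginal contributions are bounded by Lemma 3. The inner sum has second moment at most $N/(q(1-q))\le 2N/(p(1-p))$. Hence $|F''(u)|\le CN^{3/2}/\sqrt{p(1-p)}$, and
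$$
F(hp)\ge F(0)-hp\sum_{i\in B}\partial_if(p\mathbf 1)-\frac{Ch^2p^2N^{3/2}}{\sqrt{p(1-p)}}. \tag{9}
$$

Combine (8) and (9) and divide by $hp$:
$$
\sum_{i\in B}\bigl(\hat s_i(p)-\partial_if(p\mathbf 1)\bigr)\le\frac{\mathbb E\rho(S_p)}{hp}+C\min(N,1/p)+\frac{ChN^{3/2}}{\sqrt{1-p}}.
$$
Take $B=\{i:\hat\phi_i>\phi_i\}$ and integrate in $p$. By Lemma 1,
$$
\frac1N\sum_i(\hat\phi_i-\phi_i)_+\le\frac\delta h+C\frac{\log(eN)}N+Ch\sqrt N. \tag{10}
$$
Choose $h=\min\{1/2,(\delta/\sqrt N)^{1/2}\}$, or let $h\to0$ if $\delta=0$. Since $\delta\le C$, the right side of (10) is then bounded by the right side of (7).

Finally, $\sum_i\phi_i=NV_N$ by efficiency, and $\sum_i\hat\phi_i=N\mathcal L_{\rm cyc}$ by (4). Therefore
$$
\mathrm{Err}_N=V_N-\mathcal L_{\rm cyc}+\frac2N\sum_i(\hat\phi_i-\phi_i)_+,
$$
which proves (7). ∎

Thus the valuation error is essentially the training loss saved by letting the cycles train separately. The same reasoning explains the centering used in NDDV, which corresponds to the mean-loss game $\bar v(S)=v(S)/|S|$, $\bar v(\emptyset)=0$.

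**Corollary 1.** *Let the solver be exact and let $1\le m\le N$. In the Shapley formula for $\bar v$, replace each marginal contribution with $|S|=k>m$ by*
$$
U_i-\frac1{k-1}\sum_{j\in S\setminus i}U_j,\qquad U_j=\frac{s_j(S)}k.
$$
*The Shapley vector changes by at most $V_N-V_m+C/m$ in the unnormalized $\ell^1$ norm.*

*Proof.* By (4) and (6), the marginal contribution minus its replacement is
$$
\frac{v(S)-v(S\setminus i)-s_i(S)}{k-1}\ge-\frac C{k(k-1)}.
$$
So each coordinate of the true vector minus the modified vector is at least $-C/(Nm)$. The replacements sum to zero on each coalition, so these coordinates sum to $\sum_{k>m}(V_k-V_{k-1})=V_N-V_m$. The bound follows. ∎

The corollary also covers a smoothed validation utility. Let $\ell(w)$ be a bounded validation loss, and add $\tau\ell(w)$ to every $G_i$. The resulting game $\bar v_\tau(S)$ is concave in $\tau$, and its derivative equals the validation loss of the trained model for almost every $\tau$. The average of that loss over $|\tau|\le\beta\le1$ is $(\bar v_\beta-\bar v_{-\beta})/(2\beta)$, and Corollary 1 applies to both terms.

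## 4. Convergence Analysis

By (5) and Theorem 1, convergence reduces to bounding $V_N-V_k$. We treat independent data first, and then arbitrary datasets.

### 4.1. Preliminary Lemma

Call a pseudometric space $(\mathcal P,\varrho)$ *small* if its diameter is at most $C$ and it has $\varepsilon$-nets of size at most $e^{C/\varepsilon}$ for all $\varepsilon>0$. We use two standard facts [20, 21].

First, if $\mathbb Ee^{zZ_j}\le e^{Az^2}$ for $j\le n$ and some $z>0$, then
$$
\mathbb E\max_jZ_j\le \frac{\log n}z+Az. \tag{11}
$$
Second, let $u_1,\dots,u_N$ be $C$-Lipschitz functions on a small space, let $\alpha_0\in\mathcal P$, and let $S$ be a uniform coalition of size $k$. Hoeffding's inequality for sampling without replacement and Dudley's entropy bound give
$$
\mathbb E\sup_\alpha\Bigl|\frac1k\sum_{i\in S}u_i(\alpha)-\frac1N\sum_{i=1}^Nu_i(\alpha)\Bigr|
\le\frac C{\sqrt k}\Bigl(1+\frac1N\sum_{i=1}^Nu_i(\alpha_0)^2\Bigr)^{1/2}. \tag{12}
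$$

The next lemma limits what points gain by observing one another's noise, even when the cost is chosen after the noise is known. Under Assumption 2, put $\gamma=1-a\Delta t$ and
$$
\eta_{i,t+1}=\gamma\eta_{i,t}+\psi_{i,t}\Delta t+\sigma\Delta W_{i,t},\qquad \eta_{i,0}=x_i. \tag{13}
$$

**Lemma 4.** *Let $(\mathcal P,\varrho)$ be small. For $\alpha\in\mathcal P$, let*
$$
\ell_i^\alpha=\sum_{t<T}r^\alpha_{i,t}(\eta_{i,t},\psi_{i,t})+r^\alpha_{i,T}(\eta_{i,T}),
$$
*where the functions $r^\alpha_{i,t}$ are deterministic and continuous, and*
$$
\sum_{t\le T}\mathrm{Lip}_\eta(r^\alpha_{i,t})\le C,\qquad \sum_{t\le T}\|r^\alpha_{i,t}-r^{\alpha'}_{i,t}\|_\infty\le\varrho(\alpha,\alpha').
$$
*Let $u_i(\alpha)$ be the minimum of $\mathbb E\ell_i^\alpha$ over controls adapted to $W_i$ alone. Then, for every coalition of size $k$ and all $(\mathcal F_t)$-adapted controls,*
$$
\mathbb E\sup_{\alpha}\sum_{i\in S}\bigl(u_i(\alpha)-\ell_i^\alpha\bigr)\le C\sqrt k .
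$$

*Proof.* Define the Bellman functions by $f^\alpha_{i,T}=r^\alpha_{i,T}$ and
$$
f^\alpha_{i,t}(\eta)=\min_{\psi\in\Psi}\bigl\{r^\alpha_{i,t}(\eta,\psi)+\mathbb Ef^\alpha_{i,t+1}(\gamma\eta+\psi\Delta t+\sigma\Delta W_{i,t})\bigr\}.
$$
They are $C$-Lipschitz, and $u_i(\alpha)=f^\alpha_{i,0}(x_i)$. Summing the Bellman inequality along the trajectories gives
$$
\sum_{i\in S}(u_i(\alpha)-\ell^\alpha_i)\le-M^\alpha,\qquad
M^\alpha=\sum_{i\in S}\sum_{t<T}\bigl[f^\alpha_{i,t+1}(\eta_{i,t+1})-\mathbb E_tf^\alpha_{i,t+1}(\eta_{i,t+1})\bigr].
$$
If $\sigma=0$, then $M^\alpha=0$ and we are done. Assume $\sigma>0$. Given $\mathcal F_t$, the increments for different $i$ are independent. Gaussian concentration therefore gives
$$
\mathbb Ee^{zM^\alpha}\le e^{Ck\sigma^2z^2}\qquad(z\in\mathbb R). \tag{14}
$$

*Increments in $\alpha$.* We claim that if $\varrho(\alpha,\alpha')\le\varepsilon$, then
$$
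\mathbb Ee^{z(M^\alpha-M^{\alpha'})}\le e^{Ck\varepsilon^2z^2/\sigma^2}\qquad\text{for } |z|\le\frac1{16\varepsilon}. \tag{15}
$$
Fix $i$, and put $h_t=(f^\alpha_{i,t}-f^{\alpha'}_{i,t})(\eta_{i,t})$ and $\tau_t=\|r^\alpha_{i,t}-r^{\alpha'}_{i,t}\|_\infty$. Then $|h_t|\le\varepsilon$ and $\sum_t\tau_t\le\varepsilon$. If $\sigma^2\le\Delta t$, Hoeffding's lemma proves (15), because $T\le\sigma^{-2}$.

Suppose $\sigma^2>\Delta t$, and let $n_t=\mathrm{Var}(h_{t+1}\mid\mathcal F_t)$. The chi-square divergence between the transition laws of two actions is at most
$$
\kappa^2:=e^{4K^2\Delta t/\sigma^2}-1\le C\Delta t/\sigma^2.
$$
By Cauchy–Schwarz, replacing $\psi_{i,t}$ by any other action changes $\mathbb E_th_{t+1}$ by at most $\kappa\sqrt{n_t}$. A difference of two minima lies between the extreme differences of the minimized functions. Hence $|\mathbb E_th_{t+1}-h_t|\le\tau_t+\kappa\sqrt{n_t}$, and
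$$
\mathbb E_th_{t+1}^2-h_t^2\ge n_t-2\varepsilon(\tau_t+\kappa\sqrt{n_t})\ge\tfrac12n_t-2\varepsilon\tau_t-2\varepsilon^2\kappa^2. \tag{16}
$$
On $[-\varepsilon,\varepsilon]$, the map $h\mapsto zh-8z^2h^2$ is $2|z|$-Lipschitz and has oscillation at most $1$. Its value $Z$ at $h_{t+1}$ therefore satisfies $\mathbb E_te^{Z-\mathbb E_tZ}\le e^{4z^2n_t}$. With (16), this yields
$$
\mathbb E_t\exp\bigl[z(h_{t+1}-\mathbb E_th_{t+1})-8z^2(h_{t+1}^2-h_t^2)\bigr]\le\exp\bigl[16z^2(\varepsilon\tau_t+\varepsilon^2\kappa^2)\bigr].
$$
Multiply over $i$ and iterate over $t$. The terms $h_t^2$ telescope and contribute at most $8kz^2\varepsilon^2$ to the exponent. Since $1+T\kappa^2\le C/\sigma^2$, this proves (15).

*Chaining.* Put $\varepsilon_j=2^j/\sqrt k$, and let $J\ge0$ be the first index with $\varepsilon_J\ge\sigma^2$. Take an $\varepsilon_j$-net for each $j\le J$. The function $u_i(\alpha)-\ell_i^\alpha$ is pathwise $2$-Lipschitz, so restricting the supremum to the finest net costs at most $2\sqrt k$.

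On the coarsest net, (11) and (14) give $\mathbb E\max(-M^\alpha)\le C\sigma\sqrt{k/\varepsilon_J}\le C\sqrt k$.

For $1\le j\le J$, link each point of net $j-1$ to a nearest point of net $j$. Apply (11) and (15) with $z=\sigma/(16K\sqrt k\,\varepsilon_j^{3/2})$, which is allowed because $k\varepsilon_j\ge1$. The largest increment along these links has expectation at most $C\sqrt{k\varepsilon_j}/\sigma$. If $J\ge1$, then $\varepsilon_J<2\sigma^2$, so these bounds sum to at most $C\sqrt k$. ∎

### 4.2. Convergence for Independent Data

Suppose that each data point determines its $x_i,b_i,R_i,G_i$, and that $v(S)$ is a symmetric measurable function of the data in $S$ that does not depend on $N$. The last property holds for the classes of all shared or all individual controls, since the noise outside $S$ can be fixed by conditioning.

**Theorem 2.** *Let the data be independent with a common law, and let the solver be exact and measurable.*

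*(a) $\mathbb E\,\mathrm{Err}_N\to0$, and $\sum_{N\ge1}\mathbb E\,\mathrm{Err}_N/N\le C$.*

*(b) Suppose each point comes from source $l\in\{1,\dots,n\}$ with probability $\pi_l$, where the laws of the sources are fixed. For Lebesgue-almost every $\pi$ in the simplex and every $l$,*
$$
\frac1N\sum_{i\text{ from source }l}\bigl(\phi_i-s_i([N])\bigr)\to0\quad\text{in }L^1 .
$$

Part (b) says that one undivided run gives the total value of each source, except at a null set of proportions.

*Proof.* (a) Let $\bar V_k=\mathbb EV_k$, which is bounded and does not depend on $N$. Average (6) over $D=\{i\}$, $i\in S$, and use (4). This gives
$$
\bar V_{k-1}\le\bar V_k+\frac C{k(k-1)}.
$$
So $\bar V_k-C/k$ is nondecreasing, and $\bar V_k$ converges. Put $A_N=N^{-1}\sum_{k\le N}\bar V_k$. Theorem 1 gives
$$
\mathbb E\,\mathrm{Err}_N\le\bar V_N-A_N+C\frac{\log(eN)}N\to0.
$$
The series bound follows by summing the identity $(\bar V_N-A_N)/(N-1)=A_N-A_{N-1}$.

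(b) Let $F(\pi)=\lim_k\bar V_k$, extended homogeneously of degree one to the positive orthant. By Lemma 3, changing one data point changes $v$ by at most $C$. Coupling the samples shows that $F$ is Lipschitz on the simplex, so it is differentiable at almost every $\pi$. Fix such a $\pi$ in the interior.

For $|S|=k$, let $Q_l(S)$ be $k^{-1}$ times the total score of source $l$ in $S$. Let $D$ contain each point of that source in $S$ independently with probability $h$. By (6),
$$
hQ_l(S)\le\frac{v(S)-\mathbb E[v(S\setminus D)\mid\text{data}]}k+C\Bigl(h^2+\frac1k\Bigr).
$$
By bounded differences, the fraction has variance $O(1/k)$. Given its size, $S\setminus D$ is an independent sample with source weights proportional to $\pi-h\pi_le_l$. So the mean of the fraction tends to $F(\pi)-F(\pi-h\pi_le_l)$. Letting $k\to\infty$ and then $h\to0$ gives
$$
\mathbb E\bigl(Q_l(S)-\pi_l\partial_lF(\pi)\bigr)_+\to0,
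$$
uniformly over $S$ of size $k$. Also, $\sum_lQ_l(S)=v(S)/k$ tends in $L^1$ to $F(\pi)=\sum_l\pi_l\partial_lF(\pi)$. Hence $Q_l(S)\to\pi_l\partial_lF(\pi)$ in $L^1$.

This applies to $S=[N]$. By Lemma 1, $N^{-1}\sum_{i\text{ from }l}\hat\phi_i$ is the average of $Q_l(S)$ over a uniform size and a uniform coalition of that size, so it has the same limit. Part (a) completes the proof. ∎

### 4.3. Convergence Rate for Every Dataset

**Theorem 3.** *Let Assumption 2 hold, together with one of the following conditions.*

*(i) Every control in $\mathcal A$ is shared, that is, $\psi_{i,t}=\psi_t$ for all $i$.*

*(ii) $\mathcal A$ contains all controls, and $\sigma_0=0$.*

*Then $V_N-V_k\le Ck^{-1/2}$ for every dataset and every $k\le N$, and*
$$
\mathrm{Err}_N\le C\bigl(N^{-1/2}+(\delta\sqrt N)^{1/2}\bigr).
$$
*The same bounds hold with $k^{-1/n}$ and $N^{-1/n}$ in place of $k^{-1/2}$ and $N^{-1/2}$ in the following case.*

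*(iii) $\mathcal A$ contains all controls, and $\sigma=0$. The points $(x_i,y_i)$ lie in the ball of radius $K$ in $\mathbb R^n$, where $n\ge3$. The costs depend on $i$ only through $y_i$, and are $K$-Lipschitz in $y_i$.*

*Proof.* By (5) and Theorem 1, it suffices to bound $V_N-V_k$. Let $S$ be a uniform coalition of size $k$. A bar with subscript $S$ denotes an average over $S$, and $\bar x=\bar x_{[N]}$. Put $q_{i,t}=\Delta t\sum_{s<t}\psi_{i,s}$. Averaging (1) gives
$$
\mu_t=\bar x_S+\bar q_{S,t}+\sigma\bar W_{S,t}+\sigma_0W_{0,t}. \tag{17}
$$

*Case (i).* Here $q_{i,t}=q_t$. Let $\zeta_i$ solve (13) with the control term omitted. Then $X_{i,t}-\mu_t=\zeta_{i,t}-\bar\zeta_{S,t}$. Replace $\bar x_S$, $\bar W_{S,t}$ and $\bar\zeta_{S,t}$ by their averages over $[N]$. The resulting change in each cost has a bound that does not depend on the control and has expectation at most $C/\sqrt k$.

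After this replacement, each point has its cost from the full run. Given the noise, the term at time $t$ is $\omega_t$ times a $C$-Lipschitz function of $(q_t,\psi_t,w)$, and its value at any fixed argument has bounded second moment. The arguments range over a bounded Euclidean set, which is small. Applying (12) conditionally on the noise for each $t$ gives
$$
\mathbb E\sup_{\psi\in\mathcal A}\bigl|J_S(\psi)/k-J_{[N]}(\psi)/N\bigr|\le C/\sqrt k.
$$
This proves the claim.

*Case (ii).* With $\eta_i$ as in (13),
$$
X_{i,t}=\eta_{i,t}+a\Delta t\sum_{s<t}\gamma^{t-1-s}\mu_s.
$$
For a path $m$, let $c_i[m,w]$ be the cost obtained by substituting $\bar x+m$ for $\mu$, both in this formula and in $R_i,G_i$. It is pathwise $L$-Lipschitz in $m$ for the norm $|m|_\infty=\max_t|m_t|$, with $L\le C$. By (17),
$$
|c_i-c_i[\bar q_S,w]|\le L\bigl(|\bar x_S-\bar x|+\sigma|\bar W_S|_\infty\bigr), \tag{18}
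$$
and the right side has expectation at most $C/\sqrt k$.

Let $\mathcal Q$ be the set of paths with $m_0=0$ and $|m_{t+1}-m_t|\le K\Delta t$. For $\alpha=(m,w,\xi)$ with $m\in\mathcal Q$, $w\in\mathcal W$ and $\sum_t|\xi_t|\le L$, define
$$
\ell_i^\alpha=c_i[m,w]+\langle\xi,q_i-m\rangle
=c_i[m,w]+\Delta t\sum_{t<T}\Xi_t\cdot\psi_{i,t}-\langle\xi,m\rangle,
$$
where $\langle\xi,m\rangle=\sum_t\xi_t\cdot m_t$ and $\Xi_t=\sum_{s>t}\xi_s$. Assign $-\langle\xi,m\rangle$ to the terminal cost. The conditions of Lemma 4 on the costs then hold with
$$
\varrho(\alpha,\alpha')=C\Bigl(|m-m'|_\infty+|w-w'|+\Delta t\sum_{t<T}|\Xi_t-\Xi'_t|\Bigr).
$$
This space is small. Indeed, each coordinate of $m$ is Lipschitz, and each coordinate of $\Xi$ is a difference of two bounded monotone sequences. Lattice paths on a grid of mesh $\varepsilon$ approximate these to order $\varepsilon$, in the supremum norm and in $L^1$ respectively, and there are at most $e^{C/\varepsilon}$ such paths.

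With $u_i$ as in Lemma 4, set
$$
\mathcal D(S)=\min_{m,w}\max_\xi\frac1{|S|}\sum_{i\in S}u_i(m,w,\xi).
$$
We prove
$$
V_N\le\mathcal D([N])+\frac C{\sqrt N},\qquad
\mathcal D([N])\le\mathbb E\mathcal D(S)+\frac C{\sqrt k},\qquad
\mathbb E\mathcal D(S)\le V_k+\frac C{\sqrt k}. \tag{19}
$$

For the first inequality, fix $(m,w)$. Let each point independently draw its control from a finite list of controls adapted to its own noise. The attainable pairs $\bigl(N^{-1}\sum_i\mathbb Ec_i[m,w],\ \mathbb E\bar q_{[N]}\bigr)$ form a bounded convex set in finite dimension. By the minimax theorem,
$$
\inf\Bigl\{\frac1N\sum_i\mathbb Ec_i[m,w]+L|\mathbb E\bar q_{[N]}-m|_\infty\Bigr\}=\max_\xi\frac1N\sum_iu_i(m,w,\xi).
$$
Independence gives
$$
\mathbb E|\bar q_{[N]}-\mathbb E\bar q_{[N]}|_\infty\le\Delta t\sum_{t<T}\mathbb E|\bar\psi_{[N],t}-\mathbb E\bar\psi_{[N],t}|\le K/\sqrt N.
$$
With (18), the true mean cost therefore exceeds the expression in braces by at most $C/\sqrt N$. Some outcome of the draws does at least as well as their average. Minimizing over $(m,w)$ proves the first inequality.

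The second inequality follows from (12), since the $u_i$ are bounded and $1$-Lipschitz.

For the third, take any control on $S$. On each noise path, $m=\bar q_S$ belongs to $\mathcal Q$, and $\sum_{i\in S}\ell_i^{(m,w,\xi)}=\sum_{i\in S}c_i[m,w]$ for every $\xi$. Choosing $\xi$ to maximize $\sum_{i\in S}u_i(m,w,\xi)$ gives
$$
\frac1k\sum_{i\in S}c_i[\bar q_S,w]\ge\mathcal D(S)-\frac1k\sup_\alpha\sum_{i\in S}\bigl(u_i(\alpha)-\ell^\alpha_i\bigr).
$$
Take expectations and apply Lemma 4 and (18). Then minimize over controls and average over $S$. This completes (19).

*Case (iii).* Let $\mathsf W$ be the Wasserstein-1 distance between the empirical laws of the data in $[N]$ and in $S$, and take an optimal coupling. For each $i\in[N]$, independently draw $j(i)\in S$ from its conditional law. Given a control on $S$, let $i$ use $\psi_{j(i)}$, and keep $w$.

Given the noise, the average of the copied controls has mean $\bar\psi_{S,t}$ and variance at most $K^2/N$. By (17), the new mean path satisfies $\mathbb E|\mu'-\mu|_\infty\le\mathsf W+K/\sqrt N$. Moreover, $|X'_{i,t}-X_{j(i),t}|\le|x_i-x_{j(i)}|+|\mu'-\mu|_\infty$. Hence
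$$
V_N\le v(S)/k+C(\mathsf W+N^{-1/2}).
$$
If a cube has mass $\beta$ under the full empirical law, its mass under the law of $S$ has mean $\beta$ and variance at most $\beta/k$. The standard bound by dyadic cubes [22] gives, for every integer $J\ge0$,
$$
\mathbb E\mathsf W\le C\Bigl(2^{-J}+k^{-1/2}\sum_{j\le J}2^{j(n/2-1)}\Bigr).
$$
Choosing $2^J\asymp k^{1/n}$ finishes the proof. ∎

## 5. Convergence Verification

We state the resulting procedure and check the sharpness of the bounds on three exactly solvable problems.

### 5.1. Setup

**Algorithm 1 (Cycle valuation).** Repeat the following steps $M$ times independently, and average the scores of each point.

1. Draw a uniform permutation of $[N]$.
2. Train each cycle with its own mean field and its own control.
3. Draw a noise path, and run (1) forward and (2) backward.
4. Record the quantity inside the expectation in (3) for every point.

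By Lemma 2, the expected mean absolute error of the output is at most $\mathrm{Err}_N+C/\sqrt M$.

In the examples, $N$ is even, $d=1$, $\sigma=\sigma_0=0$ and $R_i=0$. The drift is that of Assumption 2, and $\mathcal V=1$. The terminal costs are given for $|\mu|\le1$ and extended to satisfy Assumption 1.

### 5.2. Results

**The price term is needed.** Let $\Psi=\{0\}$ and $G_i=\mu$, and let $x_i=\pm1$ in equal numbers. Then $v(S)=\sum_{i\in S}x_i$, so $\phi_i=x_i$. In the full run, every point has cost $0$. The adjoint of [4] freezes the mean and vanishes, so the published score $-X_{i,T}\cdot Y_{i,T}$ is also $0$. In contrast, (2) gives $\lambda_T=1$ and $\lambda_t=a$ for $t<T$. Thus, for every coalition,
$$
s_i(S)=\bar x_S+(x_i-\bar x_S)\Bigl(\gamma^T+a\Delta t\sum_{t<T}\gamma^t\Bigr)=x_i.
$$

**The logarithmic remainder is sharp.** Keep these data and take $G_i=\mu^2$. Then $V_k=(N-k)/(k(N-1))$. By symmetry, $\phi_i=0$ and
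$$
\hat\phi_i=\mathcal L_{\rm cyc}=\frac1{N-1}\sum_{k=2}^N\frac1k.
$$
The middle expression in (7) equals $2\mathcal L_{\rm cyc}$, which has order $\log N/N$.

**The rate and the training threshold are sharp.** Let $x_i=0$, $\Psi=[-1,1]$ and $G_i=y_i\mu-\mu^2$, with labels $y_i=\pm1$ in equal numbers. The controls may be shared or individual. With $y_S=\sum_{i\in S}y_i$,
$$
v(S)=-|S|-|y_S|,\qquad \phi_i=-1.
$$
An optimal control is identically $1$ or identically $-1$, so $s_i=-1+y_i\mu_T$ with $\mu_T=\pm1$. An optimal run on the undivided dataset therefore misses every Shapley value by exactly $1$, however large $N$ is.

For a uniform coalition of size $k\le N/2$, we have $\mathbb Ey_S^2\ge k/2$. Comparison with sampling with replacement [20] gives $\mathbb Ey_S^4\le3k^2$. Hölder's inequality then gives $\mathbb E|y_S|\ge\sqrt{k/24}$. By Theorem 1, every exact solver has
$$
\mathrm{Err}_N\ge\frac1N\sum_{k=1}^N\frac{\mathbb E[\,|y_S|\mid|S|=k]}k\ge\frac1{7\sqrt N}.
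$$
This matches cases (i) and (ii) of Theorem 3.

Finally, the solver that always returns $\psi\equiv1$ has $\delta\le2/\sqrt N$, because $\mathbb E|y_S|\le\sqrt k$. Its error is $\mathrm{Err}_N=1$. So the condition $\delta=o(N^{-1/2})$ cannot be relaxed to $\delta=O(N^{-1/2})$.

## 6. Conclusion

Co-states recover the Shapley value of the NDDV training game once they include the price of the mean field and are computed on random cycles. The error is a difference of training losses up to a sharp remainder. It vanishes for independent data from any law, and it has worst-case order $N^{-1/2}$ for the NDDV drift with shared controls or independent noise.

The guarantees require runs close to the global optimum, in terms of which the game itself is defined, and we do not provide a method for finding such runs. Two questions remain open: the sharp rate when individual controls react to a common noise, and the treatment of validation utilities without the smoothing used after Corollary 1.
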